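# Tolerating Misperceived Rewards in Markov Decision Processes: A Square-Root Guarantee Whose Exponent Is $\Sigma_2^p$-Hard to Improve

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader distributes a reward budget over $K$ states of a discounted Markov decision process and is paid whenever a follower visits them. Wu, Ma, Fu, and Han protect the leader against errors in the follower's perception of these rewards by computing an optimal allocation of maximum margin with a mixed-integer linear program (MILP). We ask how close such programs can come to the largest error that any allocation tolerates. The maximum-margin allocation can miss it by a factor exponential in the number of states. We give a different MILP of polynomial size: if some allocation secures a payoff $v>0$ against $\ell_1$ errors of size $R$, where $R$ is at most the budget, the program secures more than $(1-\epsilon)v$ against errors of any size below $\frac R3\sqrt{\epsilon/K}$. We then prove that replacing the exponent $1/2$ by a smaller constant is $\Sigma_2^p$-hard, both for fixed $\epsilon$ and growing $K$, and for $K=2$ and $\epsilon$ given in binary. Unless the polynomial hierarchy collapses, no polynomial-time algorithm with access to an MILP solver achieves a better exponent.

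## 1 Introduction and Background

In reward design, a *leader* changes the rewards of a *follower* so that the follower's own planning serves the leader. A network defender, for instance, can make decoy hosts look valuable in order to draw an attacker away from real ones. The defender controls how much she invests in each decoy, but not how valuable it appears to the attacker. A useful allocation must therefore survive some error in perception.

Wu et al. (2024) study this problem when the follower solves a Markov decision process (MDP). They look for an optimal allocation surrounded by a ball on which one response, optimal for the leader, remains a best response. The radius of the ball is called the *margin*. They prove that errors smaller than the margin leave the leader's payoff unchanged, and they maximize the margin by an MILP.

The leader, however, only needs a stable payoff. The follower may switch policies many times without hurting her, so the margin is only a lower bound on the error that she can tolerate. This raises two questions. How much robustness is lost by maximizing the margin? How much of it could a better MILP recover?

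**Main results.** We use the main model of Wu et al. (2024): the leader is paid for visits to the $K$ states that can receive reward, and errors are measured in the $\ell_1$ norm. The discount factor is less than one.

- With two decoys and $O(k)$ states, the unique maximum-margin allocation can lose its entire payoff to an error of size $2^{2-k}$, while another optimal allocation tolerates every error of size $1/4$ (Proposition 2).
- Suppose some allocation secures $v>0$ against errors of size $R$, with $R$ at most the budget. An MILP of polynomial size then secures more than $(1-\epsilon)v$ at any radius below $\frac R3\sqrt{\epsilon/K}$ (Theorem 4). This radius does not depend on the number of states or on the discount factor.
- For every constant $\eta\in(0,1/2)$, reaching the radius $R(\epsilon/K)^{1/2-\eta}$ is $\Sigma_2^p$-hard, even when an optimal allocation is known (Theorem 5). This holds for each fixed $\epsilon$ with $K$ growing, and for each fixed $K\ge2$ with $\epsilon$ exponentially small. If no payoff may be given up, an exponential loss of radius is unavoidable for polynomial-time algorithms with an MILP solver, unless the polynomial hierarchy collapses (Corollary 6).
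- The square root comes from the freedom to choose the allocation. A prescribed allocation can be certified within a factor of about $K/\epsilon$ by linear programming. Short certificates cannot achieve a smaller exponent unless $\mathrm{NP}=\mathrm{coNP}$ (Proposition 7).

## 2 Related Work

**Reward design.** Ma et al. (2023) formulate decoy allocation as an MILP. Wu et al. (2024) add the margin, and theirs is the closest work to this paper. Ben-Porat et al. (2024) prove that budgeted reward shaping is NP-hard. NP-hardness does not limit what an MILP can do, which is why we work one level higher in the polynomial hierarchy.

**Approximate best responses.** Gan et al. (2023) study Stackelberg games with a nearly optimal follower. In contract design, moving the payments toward the principal's reward protects against such a follower (Dütting et al., 2021; Bacchiocchi et al., 2025), and Lemma 3 is a form of this known argument. The square-root losses in that literature bound the payoff sacrificed for robustness. Ours compares a computed radius with the best possible one.

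**Robust bilevel optimization.** Robustness to a nearly optimal follower keeps linear bilevel problems in NP (Besançon et al., 2021). Interval uncertainty in the follower's objective can make bilevel problems $\Sigma_2^p$-hard (Buchheim et al., 2021). That result is the closest predecessor of Theorem 5, and it concerns exact solution of general problems. Marro and Lombardi (2023) prove $\Sigma_2^p$-hardness of training robust classifiers. We know of no earlier approximation guarantee or threshold for the tolerable error in reward design.

**Techniques.** Touching a convex function from above with a paraboloid, as in the proof of Theorem 4, is the classical device behind sup-convolution (Lasry and Lions, 1986). Our examples use iterated tent maps (Telgarsky, 2016; Yarotsky, 2017) and the decomposition of piecewise linear networks into differences of convex functions (Zhang et al., 2018). Hrubeš and Yehudayoff (2021) give related exponential examples for monotone circuits. Reading a truth assignment from the digits of one leader variable appears in the NP-hardness proof of Sugishita and Carvalho (2025).

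## 3 Preliminaries

### 3.1 The reward design problem

The follower faces a finite MDP $(\mathcal S,\mathcal A,\mathcal T,r,\gamma,\rho)$ with $\gamma\in(0,1)$ and initial distribution $\rho$. Its discounted occupancy measures form a polytope $\mathcal M=\{m\succeq0\mid Am=\rho\}$, where $Am=\rho$ are the flow equations. The vertices of $\mathcal M$ are induced by deterministic policies.

The leader may add reward at states $s_1,\dots,s_K$, called *decoys*. With budget $C$, the admissible allocations are $\mathcal X=\{x\in\mathbb R^K\mid x\succeq0,\ \|x\|_1\le C\}$. For $y\in\mathbb R^K$, let $r_2^y$ be the reward $r$ increased by $y_i$ at $s_i$. The leader's reward $r_1$ is $1$ at decoys and $0$ elsewhere. With $\mu_i(m)=\sum_a m(s_i,a)$, the payoffs of the follower and the leader are

$$u(m,y)\triangleq\langle r_2^y,m\rangle=\langle r,m\rangle+\langle y,\mu(m)\rangle,\qquad \ell(m)\triangleq\langle r_1,m\rangle=\|\mu(m)\|_1.$$

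Let $\mathsf{BR}(y)$ be the set of maximizers of $u(\cdot,y)$ over $\mathcal M$. The largest and smallest values of $\ell$ on $\mathsf{BR}(y)$ are $\mathsf{OptiVal}(y)$ and $\mathsf{PessVal}(y)$. The optimal value of the problem is $v_1^\star=\max_{x\in\mathcal X}\mathsf{OptiVal}(x)$.

### 3.2 Margin and robust value

Let $B(x,c)$ be the closed $\ell_1$ ball of radius $c$ around $x$. As in Wu et al. (2024), a perceived allocation need not be admissible.

**Definition 1** (Robust value). For $x\in\mathcal X$ and $c\ge0$, let

$$\mathsf{RobVal}(x,c)=\min_{y\in B(x,c)}\mathsf{PessVal}(y),\qquad \mathsf{RobVal}(c)=\max_{x\in\mathcal X}\mathsf{RobVal}(x,c).$$

Both extrema are attained, because $\mathsf{PessVal}(y)$ is always the value of $\ell$ at a vertex of $\mathcal M$.

An allocation $x\in\mathcal X$ is an *optimal interior-point allocation* if, for some $c>0$, a single $m$ with $\ell(m)=v_1^\star$ is a best response throughout $B(x,c)$. The largest such $c$ is its *margin*. By Proposition 7 of Wu et al. (2024), $\mathsf{RobVal}(x,c')=v_1^\star$ whenever $c'$ is below the margin.

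### 3.3 Computational conventions

All inputs are rational and written in binary. An *MILP-based algorithm* is a deterministic polynomial-time algorithm that may call an exact MILP solver at unit cost. This includes multistage formulations and bisection. Such an algorithm can be simulated with an NP oracle (Schrijver, 1986). If it solves a $\Sigma_2^p$-hard problem, the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$.

## 4 Maximum-Margin Allocations Can Be Fragile

One might hope that the margin, even when it underestimates robustness, still selects a robust allocation. It need not.

**Proposition 2.** *For every integer $k\ge5$ and rational $\gamma\in(0,1)$, there is an instance with $K=2$, $C=1$, three actions, $O(k)$ states, and $v_1^\star>0$ in which $(1,0)$ is the unique optimal interior-point allocation of maximum margin, and*

$$\mathsf{RobVal}\big((1,0),2^{2-k}\big)=0,\qquad \mathsf{RobVal}\big((0,1),\tfrac14\big)=v_1^\star.$$

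*Proof.* See Appendix B. ∎

Near $(0,1)$, the follower changes policy at exponentially short intervals, but all these policies pay the leader equally. Near $(1,0)$, the first change is slightly farther away, and it is a switch to a policy that avoids the decoys. The margin does not distinguish between the two kinds of change.

## 5 Computing an Allocation with a Square-Root Guarantee

### 5.1 The effect of a uniform increase

Raising all decoy rewards equally favors the responses that the leader prefers.

**Lemma 3.** *Let $\mathsf{OptiVal}(z)\ge v$, $t\ge0$, and $\ell(m')\le v$. There is $\hat m\in\mathcal M$ with $\ell(\hat m)=v$ and*

$$u(\hat m,z+t\mathbf 1)\ge u(m',z+t\mathbf 1)+t\,(v-\ell(m')).$$

*Proof.* Take $m_z\in\mathsf{BR}(z)$ with $\ell(m_z)\ge v$. The segment from $m'$ to $m_z$ contains a point $\hat m$ with $\ell(\hat m)=v$, and $u(\hat m,z)\ge u(m',z)$. Now use the identity $u(m,z+t\mathbf 1)=u(m,z)+t\ell(m)$. ∎

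### 5.2 The program

Fix a target $v>0$, a relative loss $\epsilon\in(0,1)$, and a radius $c\ge0$. Let $w=(1-\epsilon)v$, and call a response $m'$ *harmful* if $\ell(m')\le w$. One linear program decides whether a harmful response exists. If none does, every allocation secures more than $w$ at every radius.

The margin requires one response to be at least as good as *all* others on a ball. We only require it to beat the *harmful* ones, and we do not require it to be a best response. With $E=\{\pm e_1,\dots,\pm e_K\}$, consider

$$
\begin{aligned}
\underset{x,\,m,\,g,\,\nu,\,\beta,\,(\nu_e,\beta_e)_{e\in E}}{\text{maximize}}\quad& g\\
\text{subject to}\quad& x\in\mathcal X,\quad m\in\mathcal M,\quad \ell(m)=v,\\
& A^T\nu+\beta r_1-r_2^x\succeq0,\quad m\perp A^T\nu+\beta r_1-r_2^x,\\
& \beta_e\ge0,\quad A^T\nu_e+\beta_e r_1\succeq r_2^{x+ce}\qquad(e\in E),\\
& \rho^T\nu_e+\beta_e w+g\le\rho^T\nu+\beta v+c\langle e,\mu(m)\rangle\qquad(e\in E).
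\end{aligned}\tag{1}
$$

Only the complementarity constraint is nonlinear.

**Theorem 4** (Square-root guarantee). *Suppose a harmful response exists. Then (1) can be solved as an MILP of polynomial size with $|\mathcal S||\mathcal A|$ binary variables, and the following hold.*

*(a) At a feasible point with $g>0$, every harmful response is suboptimal for the follower by at least $g$ at every $y\in B(x,c)$. In particular, $\mathsf{RobVal}(x,c)>(1-\epsilon)v$.*

*(b) If $\mathsf{RobVal}(R)\ge v$ for some $0<R\le C$, and $c\le R/3$, then (1) is feasible with optimal value at least*

$$v\left(\frac{\epsilon R}{3K}-\frac{3c^2}{R}\right).\tag{2}$$

*This is positive whenever $c<\frac R3\sqrt{\epsilon/K}$.*

*Proof.* See Appendix C. ∎

The two terms in (2) explain the square root. Well inside a safe ball, Lemma 3 shows that harmful responses are suboptimal by an amount of order $v\epsilon R/K$. At an arbitrary allocation, an error of size $c$ can erode this advantage at a rate linear in $c$. The proof finds an admissible allocation at which the erosion is only quadratic.

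Part (a) also covers a follower who both misperceives the rewards and plans with regret less than $g$.

In the instance of Proposition 2, $\mathsf{PessVal}$ takes only the values $0$ and $v_1^\star$. With $v=v_1^\star$ and $\epsilon=1/2$, program (1) therefore secures the full payoff at any radius below $1/24$, for every $k$.

## 6 The Exponent 1/2 Is Hard to Improve

Program (1) is one formulation among many. The next result applies to all of them. In the *gap problem*, we are given an instance, its optimal value $v_1^\star>0$, a number $\epsilon\in(0,1)$, and radii $0<c\le R\le C$. We must distinguish

$$\text{YES: }\ \mathsf{RobVal}(R)=v_1^\star\qquad\text{from}\qquad\text{NO: }\ \mathsf{RobVal}(c)\le(1-\epsilon)v_1^\star.$$

By Theorem 4, one MILP solves the gap problem when $R/c>3\sqrt{K/\epsilon}$.

**Theorem 5** (Hardness below the square root). *Fix rationals $\gamma\in(0,1)$ and $\eta\in(0,1/2)$. The gap problem restricted to $R/c\ge(K/\epsilon)^{1/2-\eta}$ is $\Sigma_2^p$-hard in each of the following regimes.*

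*(a) The loss $\epsilon$ is any fixed rational in $(0,1)$, and $K$ is part of the input.*

*(b) The number of decoys is any fixed $K\ge2$, and $\epsilon$ is part of the input. Here one may also require $R/c\ge2^{\zeta|\mathcal S|}$, where $\zeta>0$ depends only on $\eta$ and $K$.*

*In both regimes, the hard instances have $C=1$ and two actions, they are acyclic apart from one absorbing state, and $\mathsf{PessVal}(0)=v_1^\star$.*

*Proof.* See Appendix D.2. ∎

Because the zero allocation is optimal, the whole budget is available for robustness. The existence condition of Wu et al. (2024, Theorem 14) thus holds with the largest possible slack.

The reduction uses the same two scales as (2). The difference of two MDP value functions can oscillate with period $c$ and amplitude of order $c^2$. We use these oscillations to let the perception error choose the universal variables of a quantified formula. We also spread the extra decoy visits of the leader's preferred response evenly over the decoys, so that her budget adds only $O(\epsilon/K)$ to its appeal. The oscillations then dominate once $c^2$ is well above $\epsilon/K$.

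Regime (a) does not rely on exponentially small quantities. The radii are inverse polynomial, and the loss can be 99% of the payoff. If $\gamma$ may depend on the input, the same proof gives $v_1^\star\ge1/4$.

**Corollary 6.** *Fix $\eta\in(0,1/2)$, and consider inputs with $0<R\le C$ and $\mathsf{RobVal}(R)=v_1^\star>0$. Unless the polynomial hierarchy collapses, no MILP-based algorithm always returns*

1. *an $x\in\mathcal X$ with $\mathsf{RobVal}\big(x,R(\epsilon/K)^{1/2-\eta}\big)>(1-\epsilon)v_1^\star$, in either regime of Theorem 5; or*
2. *for $K=2$, an $x\in\mathcal X$ with $\mathsf{RobVal}\big(x,2^{-\zeta|\mathcal S|}R\big)=v_1^\star$, where $\zeta>0$ is an absolute constant.*

*Proof.* See Appendix D.3. ∎

By the second statement, an exponential loss like that in Proposition 2 affects every MILP-based algorithm that insists on the exact optimal payoff.

## 7 Certifying a Prescribed Allocation

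Theorem 4 moves the allocation to a point where robustness is easy to prove. If the allocation cannot be moved, the exponent doubles.

**Proposition 7.** *(a) Let $x\in\mathcal X$ and $R,v>0$. The condition $\mathsf{OptiVal}(x-\frac RK\mathbf 1)\ge v$ can be tested by linear programming. It holds whenever $\mathsf{RobVal}(x,R)\ge v$, and it implies $\mathsf{RobVal}(x,c)>(1-\epsilon)v$ for all $\epsilon\in(0,1)$ and $0\le c<\epsilon R/K$.*

*(b) Fix rationals $\gamma,\epsilon,\eta\in(0,1)$. Given an instance, $v_1^\star$, an allocation $x$, and radii $0<c\le R\le C$ with $R/c\ge(K/\epsilon)^{1-\eta}$, it is coNP-hard to distinguish $\mathsf{RobVal}(x,R)=v_1^\star$ from $\mathsf{RobVal}(x,c)\le(1-\epsilon)v_1^\star$.*

*Proof.* See Appendix D.4. ∎

Unless $\mathrm{NP}=\mathrm{coNP}$, no efficiently checkable certificate of polynomial size, such as a feasible point of an MILP, improves the exponent in part (a).

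## 8 Conclusions

Maximizing the margin can sacrifice an exponential factor in the tolerable perception error. For errors up to the size of the budget, accepting a relative loss $\epsilon$ reduces this factor to $O(\sqrt{K/\epsilon})$, still with an MILP of polynomial size. No MILP-based algorithm has a smaller exponent unless the polynomial hierarchy collapses.

Our bounds match in the exponent, and lower-order factors remain open. The guarantee also uses the $\ell_1$ norm and the special form of $r_1$. We do not determine the threshold for other norms or for general leader rewards.

## References

- Bacchiocchi, F., Gan, J., Castiglioni, M., Marchesi, A., and Gatti, N. (2025). Contract design under approximate best responses. arXiv:2502.15523.
- Ben-Porat, O., Mansour, Y., Moshkovitz, M., and Taitler, B. (2024). Principal-agent reward shaping in MDPs. *AAAI*.
- Besançon, M., Anjos, M. F., and Brotcorne, L. (2021). Complexity of near-optimal robust versions of multilevel optimization problems. *Optimization Letters*, 15.
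- Buchheim, C., Henke, D., and Hommelsheim, F. (2021). On the complexity of robust bilevel optimization with uncertain follower's objective. *Operations Research Letters*, 49.
- Dütting, P., Roughgarden, T., and Talgam-Cohen, I. (2021). The complexity of contracts. *SIAM Journal on Computing*, 50.
- Gan, J., Han, M., Wu, J., and Xu, H. (2023). Robust Stackelberg equilibria. arXiv:2304.14990.
- Hrubeš, P. and Yehudayoff, A. (2021). Shadows of Newton polytopes. *Computational Complexity Conference*.
- Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 55.
- Ma, H., Han, S., Kamhoua, C., and Fu, J. (2023). Optimal resource allocation for proactive defense with deception in probabilistic attack graphs. *GameSec*.
- Marro, S. and Lombardi, M. (2023). Computational asymmetries in robust classification. arXiv:2306.14326.
- Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.
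- Stockmeyer, L. J. (1976). The polynomial-time hierarchy. *Theoretical Computer Science*, 3.
- Sugishita, N. and Carvalho, M. (2025). Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126.
- Telgarsky, M. (2016). Benefits of depth in neural networks. *COLT*.
- Wrathall, C. (1976). Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, 3.
- Wu, S., Ma, H., Fu, J., and Han, S. (2024). Robust reward design for Markov decision processes. arXiv:2406.05086.
- Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94.
- Zhang, L., Naitzat, G., and Lim, L.-H. (2018). Tropical geometry of deep neural networks. *ICML*.

## A Basic results about circuits and MDPs

### A.1 Realizing a circuit as an MDP

A *circuit* is a sequence of functions of $y\in\mathbb R^K$, called *nodes*. The first $K$ nodes are the inputs $y_1,\dots,y_K$. Each later node is a *gate* of one of two forms:

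$$\max(P,Q)\qquad\text{or}\qquad a+\textstyle\sum_j p_jP_j.$$

Here $P,Q,P_j$ are earlier nodes, $a$ is rational, and $p$ is a rational probability vector. By induction, every node $P$ is convex and nondecreasing and satisfies $P(y+t\mathbf 1)=P(y)+t$. Hence

$$\min_i(y_i-y_i')\le P(y)-P(y')\le\max_i(y_i-y_i').\tag{3}$$

An *option* is a triple $(a,p,P)$ with $a$ rational, $p\in[0,1]$ rational, and $P$ a node. Its *score* at $y$ is $a+pP(y)$.

**Lemma 8.** *Given a circuit with $D-1$ gates, $J\ge2$ options, and a rational $\gamma\in(0,1)$, one can construct in polynomial time an MDP with $K$ decoys, $K+D+1$ states, and $J$ actions that is acyclic apart from one absorbing state. The actions at the initial state are the options. If the follower picks $(a,p,P)$, his best payoff is $\gamma^D(a+pP(y))$, and the leader receives $\gamma^Dp$ whatever he does afterward.*

*Proof.* Create one state per node, an initial state, and an absorbing sink. The inputs are the decoys and have level $0$. The gates have levels $1,\dots,D-1$ in order, and the initial state has level $D$. Decoys move to the sink. Unspecified rewards are zero, and actions are duplicated where needed.

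A state of level $d$ *calls* a state of level $d'<d$ by moving there with probability $\gamma^{d-1-d'}$ and to the sink otherwise. At a gate $\max(P,Q)$, one action calls $P$ and another calls $Q$. At a gate $a+\sum_jp_jP_j$ of level $d$, every action pays $\gamma^da$ and calls $P_j$ with probability $p_j$.

Including the discount, a call multiplies the value of its target by $\gamma^{d-d'}$. By induction, at a node $P$ of level $d$, the follower's optimal value is $\gamma^dP(y)$ and the leader's value is $\gamma^d$ under every policy. Finally, let the option $(a,p,P)$ pay $\gamma^Da$, call $P$ with probability $p$, and move to the sink otherwise. ∎

A best response therefore uses only options of maximum score, and $\mathsf{PessVal}(y)$ is $\gamma^D$ times the least $p$ among those options.

### A.2 Differences of nodes

A function is *represented* if it is the difference of two nodes. Let $T(z)=2|z|-1$, and let $T^j$ be its $j$-th iterate, with $T^0(z)=z$.

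**Lemma 9.** *If $f$ is represented, then $-f$ and $f+a$ can be represented with at most one more gate. If $f_1,\dots,f_k$ are represented, then each of $\frac1k\max_if_i$ and $\frac1k\min_if_i$ can be represented with $2k$ more gates. For any $i,i'$, the functions $4^{-j}T^j(y_i-y_{i'})$, $0\le j\le L$, can be represented with $O(L)$ gates in total.*

*Proof.* For the first claim, swap the two nodes or add $a$ to the first. For the second, write $f_i=P_i-Q_i$. Then

$$\frac1k\max_if_i=\max_i\frac{P_i+\sum_{j\ne i}Q_j}{k}-\frac{\sum_jQ_j}{k},$$

and minima follow by negation. For the third, if $f=4^{-j}T^j(z)$, then $\frac12\max(f,-f)-4^{-j-1}=4^{-j-1}T^{j+1}(z)$. ∎

Divide $[-1,1]$ into $2^L$ closed intervals of length $2^{1-L}$, called the intervals of *rank* $L$.

**Lemma 10.** *The map $T^L$ sends each interval of rank $L$ affinely onto $[-1,1]$. In the interior of such an interval, $T^0,\dots,T^{L-1}$ have constant nonzero signs, and every sign pattern occurs for exactly one interval. At the midpoint, $|4^{-j}T^j|\ge4^{-L}$ for all $j<L$. Moreover, $T^j(0)=1$ for $j\ge2$.*

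*Proof.* If $T^j$ maps an interval affinely onto $[-1,1]$, it maps one half onto $[-1,0]$ and the other onto $[0,1]$. The map $T$ sends each of these affinely onto $[-1,1]$. The first two claims follow by induction. On an interval of rank $L$, the function $T^j$ has slope $\pm2^j$ and no interior zero, so $|T^j|\ge2^{j-L}$ at the midpoint. This gives the third claim. Finally, $T(0)=-1$ and $T(\pm1)=1$. ∎

## B Proof of Proposition 2

Let $\xi=2^{2-k}\le1/8$. Use Lemma 9 to write $4^{-k}T^k(y_1-y_2)=P-Q$, and add the gates

$$V=\tfrac12(P+Q)-\tfrac12\big(P(0)+Q(0)\big),\qquad W=\tfrac12+\tfrac34y_2+\tfrac14V.$$

Apply Lemma 8 to the options $(0,1,W)$, $(0,1,y_1)$, and $(1-\xi,0,y_1)$. Their scores are $W(y)$, $y_1$, and $1-\xi$. The first two pay the leader $\gamma^D$, and the third pays her nothing.

By (3), $V(y)$ lies between $y_1$ and $y_2$. Thus $W(0,1)\ge5/4$ and $W(1,0)\le3/4$. On $B((0,1),1/4)$, inequality (3) gives $W\ge1>1-\xi$. Hence $\mathsf{RobVal}((0,1),1/4)=\gamma^D=v_1^\star$.

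On $B((1,0),\xi)$, we have $W\le3/4+\xi\le1-\xi\le y_1$. The second option is a best response on this ball, so $(1,0)$ has margin at least $\xi$. At $y=(1-\xi,0)$, the third option also has maximum score, so $\mathsf{RobVal}((1,0),\xi)=0$.

Now let $x\in\mathcal X$ and $c\ge\xi$, and suppose that some $m$ with $\ell(m)=v_1^\star$ is a best response throughout $B(x,c)$. Then $m$ does not use the third option.

If $m$ uses the first option, then $\gamma^DW=u(m,\cdot)$ on the ball, so $P+Q$ is affine there. Since $P$ and $Q$ are convex, both are affine on the ball. Hence $T^k$ is affine on $[z-c,z+c]$, where $z=x_1-x_2\in[-1,1]$. But $c>2^{1-k}$, so the interior of this interval contains a common endpoint of two intervals of rank $k$. The slope of $T^k$ changes sign there, a contradiction.

So $m$ uses only the second option, and $y_1\ge1-\xi$ on the ball. This gives $x_1-c\ge1-\xi$, which forces $x=(1,0)$ and $c=\xi$. ∎

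## C Proof of Theorem 4

**Part (a).** Complementarity, together with $Am=\rho$ and $\ell(m)=v$, gives $u(m,x)=\rho^T\nu+\beta v$. For harmful $m'$ and $e\in E$, the last two lines of (1) give

$$u(m',x+ce)\le\rho^T\nu_e+\beta_e\ell(m')\le\rho^T\nu_e+\beta_ew\le u(m,x+ce)-g.$$

The function $u(m,\cdot)-u(m',\cdot)$ is affine, and $B(x,c)$ is the convex hull of the points $x+ce$. Therefore

$$u(m',y)\le u(m,y)-g\qquad\text{for all harmful }m'\text{ and all }y\in B(x,c).\tag{4}$$

When $g>0$, no harmful response is a best response anywhere on the ball.

**Size of the program.** Inequality (4) holds at every feasible point, so $g$ is bounded above. Choosing which factor vanishes in each of the $|\mathcal S||\mathcal A|$ complementary pairs turns (1) into a linear program. Each such program that is feasible has an optimal solution whose bit length is bounded by one fixed polynomial in the input size (Schrijver, 1986, Chapter 10). One binary variable per pair and a big-$M$ constant of polynomial bit length therefore preserve an optimal solution.

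**Part (b).** Choose $x^\circ\in\mathcal X$ with $\mathsf{RobVal}(x^\circ,R)\ge v$. The compact set $\mathcal M_v=\{m\in\mathcal M\mid\ell(m)=v\}$ is nonempty, since $\ell$ takes a value at most $w$ and a value at least $v$. Put

$$\theta=\frac R{6C},\qquad\lambda=\frac R{6v},\qquad t=\frac R{3K}.$$

Let $m$ maximize

$$\Psi(\hat m)=u\big(\hat m,(1-\theta)x^\circ\big)+\frac\lambda2\|\mu(\hat m)\|_2^2$$

over $\mathcal M_v$, and set $x=(1-\theta)x^\circ+\lambda\mu(m)$. Since $\theta\le1/6$, we have $x\succeq0$. Moreover,

$$\|x\|_1\le(1-\theta)C+\lambda v=C,\qquad\|x-x^\circ\|_1\le\theta C+\lambda v=R/3.$$

In particular, $x\in\mathcal X$.

For $\hat m\in\mathcal M_v$, write $d=\|\mu(m)-\mu(\hat m)\|_2$. Expanding the square gives

$$u(m,x)-u(\hat m,x)=\Psi(m)-\Psi(\hat m)+\frac\lambda2d^2\ge\frac\lambda2d^2.\tag{5}$$

Let $y\in B(x,c)$, so that $\|y-x\|_2\le c$. By (5) and the Cauchy–Schwarz inequality,

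$$u(\hat m,y)-u(m,y)\le cd-\frac\lambda2d^2\le\frac{c^2}{2\lambda}=\frac{3vc^2}R.\tag{6}$$

The point $z=y-t\mathbf 1$ satisfies $\|z-x^\circ\|_1\le Kt+c+R/3\le R$, so $\mathsf{OptiVal}(z)\ge v$. For harmful $m'$, Lemma 3 provides $\hat m\in\mathcal M_v$ with $u(m',y)\le u(\hat m,y)-t\epsilon v$. Combining this with (6) proves (4), with $g$ equal to the quantity in (2).

It remains to supply the dual variables. By (5), $m$ maximizes $u(\cdot,x)$ over $\mathcal M_v$. Let $(\nu,\beta)$ be an optimal dual solution of that linear program. It satisfies the second line of constraints in (1), and $\rho^T\nu+\beta v=u(m,x)$.

For $e\in E$, let $(\nu_e,\beta_e)$ be an optimal dual solution of the feasible and bounded program $\max\{u(m',x+ce)\mid m'\in\mathcal M,\ \ell(m')\le w\}$. Dual feasibility is the third line of constraints. Strong duality and (4) give the fourth. ∎

## D Proofs of the hardness results

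### D.1 A common reduction

Identify true with $+1$ and false with $-1$. Let $\psi$ be a conjunction of $q$ clauses with three literals each, repetitions allowed. Deciding whether

$$\exists\sigma\in\{\pm1\}^n\ \ \forall\tau\in\{\pm1\}^n:\quad\psi(\sigma,\tau)\text{ is false}\tag{7}$$

is $\Sigma_2^p$-complete (Stockmeyer, 1976; Wrathall, 1976). Without the block $\sigma$, it is coNP-complete. We may assume that $\psi$ contains the clause $\neg\tau_n\vee\neg\tau_n\vee\neg\tau_n$, since adding it on a fresh universal variable does not change (7).

Set $C=1$ and

$$\Lambda=\frac{(1-\epsilon)K}{12q\epsilon}.$$

Let $Y\subseteq\mathcal X$, $0<c\le R\le1$, and $\kappa>1/\Lambda$. Represented functions $f_1,\dots,f_n,h_1,\dots,h_n$ form an *encoding* if the following hold.

- **(E1)** For every $\sigma$, there is $x\in Y$ such that $\sigma_if_i\ge0$ on $B(x,R)$ for all $i$.
- **(E2)** For every $x\in Y$, there is $\sigma$ such that, for every $\tau$, some $y\in B(x,c)$ satisfies $\sigma_if_i(y)\ge\kappa$ and $\tau_ih_i(y)\ge\kappa$ for all $i$.
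- **(E3)** $h_n(0)\ge0$.

If the block $\sigma$ is absent, the $f_i$ are omitted, and (E1) says that $Y$ is nonempty.

**Lemma 11.** *An encoding yields, with $O(q)$ more gates, an instance with two options in which $\mathsf{PessVal}(0)=v_1^\star=\gamma^D$. If (7) holds, some $x\in Y$ has $\mathsf{RobVal}(x,R)=v_1^\star$. Otherwise, every $x\in Y$ has $\mathsf{RobVal}(x,c)=(1-\epsilon)v_1^\star$.*

*Proof.* Give the literals $\sigma_i,\neg\sigma_i,\tau_i,\neg\tau_i$ the values $f_i,-f_i,h_i,-h_i$. Let $\phi(y)$ be the minimum, over clauses, of the largest literal value in the clause. By Lemma 9, $O(q)$ gates suffice to write

$$\frac{\kappa/2-\phi}{3q}=P-Q.$$

Apply Lemma 8 to the options

$$\Big(0,\ 1,\ (1-\epsilon)P+\frac\epsilon K\sum_iy_i\Big)\qquad\text{and}\qquad(0,\ 1-\epsilon,\ Q).$$

They pay the leader $\gamma^D$ and $(1-\epsilon)\gamma^D$. The first score minus the second is

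$$(1-\epsilon)\frac{\kappa/2-\phi(y)}{3q}+\frac\epsilon K\sum_iy_i.$$

Every $y$ considered below has $\|y\|_1\le2$. The last term then has absolute value at most $2\epsilon/K$, which is less than $(1-\epsilon)\kappa/(6q)$ because $\kappa>1/\Lambda$. Consequently,

$$\phi(y)\le0\ \Rightarrow\ \mathsf{PessVal}(y)=\gamma^D,\qquad\phi(y)\ge\kappa\ \Rightarrow\ \mathsf{PessVal}(y)=(1-\epsilon)\gamma^D.$$

By (E3) and the added clause, $\phi(0)\le0$. Hence $\mathsf{PessVal}(0)=v_1^\star=\gamma^D$.

Suppose (7) holds with witness $\sigma$, and take $x$ from (E1). Given $y\in B(x,R)$, choose $\tau$ with $\tau_ih_i(y)\ge0$ for all $i$. Some clause is false under $(\sigma,\tau)$, and all its literals have nonpositive values at $y$. Thus $\phi\le0$ on $B(x,R)$.

Suppose (7) fails. Given $x\in Y$, take $\sigma$ from (E2), choose $\tau$ that makes $\psi(\sigma,\tau)$ true, and take the corresponding $y\in B(x,c)$. Every clause has a literal of value at least $\kappa$, so $\phi(y)\ge\kappa$. ∎

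### D.2 Proof of Theorem 5

In both regimes, let $Y=\mathcal X$, let $L$ be the largest integer with $4^L<\Lambda$, and let $\kappa=4^{-L}$. Then $\kappa>1/\Lambda$ and $2^L\ge\sqrt\Lambda/2$.

**Regime (a).** Choose an integer $N\ge18n^2\sqrt{12q/(1-\epsilon)}$ of polynomial magnitude, and let $K=N^{\lceil1/\eta\rceil}$. Then $K\ge2n+1$. Set

$$R=\frac1{2n+1},\qquad c=3n\,2^{-L}.$$

These radii satisfy

$$\frac Rc\ge\frac{\sqrt\Lambda}{18n^2}\ge\frac{\sqrt{K/\epsilon}}N\ge(K/\epsilon)^{1/2-\eta}\ge1,$$

which also shows that $L\ge2$. Define

$$f_i=y_i-y_K,\qquad h_i=4^{-L}T^L(y_{n+i}-y_K),\qquad i=1,\dots,n.$$

For (E1), take $x_K=R$, $x_i=(1+\sigma_i)R$ for $i\le n$, and all other coordinates zero. This allocation is admissible and has $\sigma_if_i(x)=R$. An error of norm at most $R$ changes $f_i$ by at most $R$.

For (E2), choose $\sigma$ with $\sigma_if_i(x)\ge0$, and add $\sigma_i\kappa$ to coordinate $i$. The number $x_{n+i}-x_K\in[-1,1]$ lies in an interval of rank $L$, and $T^L=\tau_i$ at one of its endpoints. Changing coordinate $n+i$ by at most $2^{1-L}$ therefore gives $\tau_ih_i=\kappa$. The total change is at most $n(4^{-L}+2^{1-L})\le c$.

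Property (E3) holds because $T^L(0)=1$. The circuit has $O(nL+q)$ gates and $K$ is polynomial, so Lemma 11 completes the reduction. The circuit does not depend on $\gamma$, and choosing $\gamma=1-1/D$ instead of a constant gives $v_1^\star\ge1/4$.

**Regime (b).** Let $\epsilon=2^{-b}$ with $b=\lceil(2n+q+5)/\eta\rceil$. Set

$$k=L-n,\qquad R=2^{-n},\qquad c=2^{1-k}.$$

Since $1-\epsilon\ge1/2$ and $\sqrt{24q}\le2^{q+3}$,

$$\frac Rc=2^{L-2n-1}\ge\frac{\sqrt\Lambda}{4^{n+1}}\ge\frac{\sqrt{K/\epsilon}}{2^{2n+q+5}}\ge(K/\epsilon)^{1/2-\eta}\ge1.$$

In particular, $L\ge2n+1$ and $k>n$. With $z=y_1-y_2$, define

$$f_i=4^{-(i-1)}T^{i-1}(z),\qquad h_i=4^{-(k+i-1)}T^{k+i-1}(z),\qquad i=1,\dots,n.$$

For (E1), let $z_\sigma$ be the midpoint of the interval of rank $n$ with sign pattern $\sigma$. Take $x=\big(\frac{1+z_\sigma}2,\frac{1-z_\sigma}2,0,\dots,0\big)$. An error of norm at most $R$ keeps $z$ in that interval.

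For (E2), choose an interval of rank $k$ containing $x_1-x_2$, and let $\sigma$ be the first $n$ signs of its pattern. For every $\tau$, it has a subinterval of rank $L$ whose last $n$ signs are $\tau$. Changing the first coordinate by at most $c$ moves $z$ to the midpoint of that subinterval, where Lemma 10 gives the required inequalities.

Property (E3) holds because $L-1\ge2$. Lemma 11 again completes the reduction. The MDP has $O(L+q)=O(b)$ states, and all its numbers have polynomial bit length. Finally, $R/c\ge2^{b(1/2-\eta)}\ge2^{\zeta|\mathcal S|}$ for a suitable $\zeta>0$ depending only on $\eta$ and $K$. ∎

### D.3 Proof of Corollary 6

For rational $x,c,w$, the statement $\mathsf{RobVal}(x,c)\le w$ is in NP. Indeed, by linear programming duality, it holds exactly when some deterministic policy has an occupancy measure $m$ with $\ell(m)\le w$ for which

$$y\in B(x,c),\qquad A^T\nu\succeq r_2^y,\qquad\rho^T\nu\le u(m,y)$$

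is feasible in $(y,\nu)$. Once the policy is guessed, this is a linear program of polynomial size.

Suppose an algorithm as in the corollary exists. Run it on an instance of Theorem 5, stopping it at its polynomial time bound. For the first statement, decrease $\eta$ to a rational if necessary. For the second, use regime (b) with $K=2$ and $\eta=1/4$. Accept if the output is an admissible $x$ with $\mathsf{RobVal}(x,c)>(1-\epsilon)v_1^\star$, which takes one more NP query.

On a YES instance, the guaranteed radius is at least $c$, so we accept. On a NO instance, no allocation passes the test. Hence $\Sigma_2^p\subseteq\mathrm P^{\mathrm{NP}}$. ∎

### D.4 Proof of Proposition 7

**Part (a).** Two linear programs compute $\mathsf{OptiVal}$. The point $z=x-\frac RK\mathbf 1$ lies in $B(x,R)$, so $\mathsf{RobVal}(x,R)\ge v$ implies the condition.

Now assume the condition, let $\ell(m')\le(1-\epsilon)v$, and take $\hat m$ from Lemma 3 with $t=R/K$. All entries of $\mu(\hat m)$ and $\mu(m')$ lie in $[0,v]$. For $y\in B(x,c)$, it follows that

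$$u(\hat m,y)-u(m',y)\ge\frac{\epsilon vR}K-cv>0.$$

Thus $m'\notin\mathsf{BR}(y)$.

**Part (b).** Reduce from (7) without the block $\sigma$. Let $N=\lceil24nq/(1-\epsilon)\rceil$ and $K=N^{\lceil1/\eta\rceil}>n$. Take

$$Y=\{0\},\qquad h_i=y_i-y_K,\qquad\kappa=2/\Lambda,\qquad R=1,\qquad c=n\kappa.$$

Then $R/c=\Lambda/(2n)\ge(K/\epsilon)/N\ge(K/\epsilon)^{1-\eta}\ge1$. Properties (E1) and (E3) are immediate, and $y=\kappa\sum_{i\le n}\tau_ie_i$ verifies (E2). Lemma 11 proves the claim with $x=0$. ∎
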